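# Learning Multi-label Trees without a Weak Hypothesis Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

We study label trees, which route an example to one or several leaves and store each of $K$ labels in at most one leaf. Existing guarantees for learning them top-down assume that a good split is found at every node. We prove guarantees that assume nothing about the splits or the feature distribution. Node tests come from a given finite class, and each example has boundedly many labels. If the Bayes predictor is a label tree whose labels lead the others by a constant gap, we recover it to any accuracy in polynomial time. The output is a tree of size near-linear in the number of distinct predictions, and of polylogarithmic depth when the unknown tree has logarithmic depth. Under arbitrary noise, we come within any fixed $\epsilon$ of the best single-path label tree in polynomial time, using a predictor that is not itself a tree. If a small tree is required as output, we obtain an approximation ratio polynomial in the depth, and we show under Gap-ETH that a polynomial ratio is unavoidable.

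## 1 INTRODUCTION

In multi-label classification a point $x$ comes with a small subset $y$ of a large label set $[K]=\{1,\dots,K\}$. A label tree [Bengio et al., 2010] stores labels in its leaves and tests in its internal nodes. When it is shallow, it predicts with about $\log K$ tests and needs space linear in $K$. The tree is rarely known in advance. The basic question is therefore whether a good tree can be found efficiently whenever one exists.

Analyses of top-down learning answer a conditional version of this question. Following Kearns and Mansour [1999], they assume that every node finds a split with some advantage $\gamma_0$, and show that this advantage is amplified [Choromanska and Langford, 2015; Daumé et al., 2017]. Majzoubi and Choromanska [2020] bring this approach to multi-label data with LdSM, whose nodes may send an example to several children. They treat an ideal case, in which all splits are pure and the leaves hold disjoint labels, and a real case under weak hypothesis assumptions. The real case uses $K^{O(\log(1/\epsilon)/\gamma_0^2)}$ nodes for error $\epsilon$. None of these theorems compares the learned tree with the best tree. Regret reductions [Beygelzimer et al., 2009; Wydmuch et al., 2018] take the hierarchy as given.

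Work that does compare with a target tree is slower or more restricted. With $n$ available tests, exhaustive search over trees of depth $D$ takes time $n^{O(D)}$. The algorithm of Ehrenfeucht and Haussler [1989] needs $n^{O(\log s)}$ for $s$ leaves, even without noise. Blanc et al. [2020] give agnostic guarantees for monotone targets under product distributions. Khanna et al. [2026] learn halfspace search trees with slightly sublinear query time, given a perfect balanced tree and Gaussian-like marginals. The closest result known to us is due to Bandyapadhyay et al. [2021]. For axis-aligned trees with one leaf per class, they find in polynomial time a tree whose error is at most $K-1$ times the optimum, with no bound on its depth.

We show that the defining property of a label tree, that its prediction determines its path, makes it learnable on every distribution. The table summarizes the results for a single-path tree of depth $O(\log K)$ and error $\mathrm{OPT}$, with one label per example and any fixed $\delta>0$. The theorems also cover multiple labels, multi-way routing and any depth.

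| Noise | Error | Predictor | Training time |
|---|---|---|---|
| Tree is Bayes with gap $\gamma$ (Theorem 4) | $\mathrm{OPT}+\epsilon$ | tree, $K^{1+\delta}$ leaves, depth $\mathrm{polylog}\,K$ | $(nK)^{O(1/\gamma^2)}\epsilon^{-O(1)}$ |
| Arbitrary (Theorem 2) | $\mathrm{OPT}+\epsilon$ | not a tree | $(nK)^{O(1/\epsilon)}$ |
| Arbitrary (Theorem 3) | $\mathrm{polylog}\,K\cdot\mathrm{OPT}+\epsilon$ | tree, about $(K/\epsilon)^{1+\delta}$ leaves, depth $\mathrm{polylog}(K/\epsilon)$ | polynomial |

The first row gives Bayes accuracy, near-linear space and polylogarithmic prediction time together. The second is optimal in form, since polynomial dependence on $1/\epsilon$ would learn DNF formulas. Theorem 5 shows that the loss in the third cannot be reduced to a constant.

Several ingredients have precedents.

- Our lottery over short lists of labels is a variant of the stable lotteries of Cheng et al. [2020].
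- Guruganesh et al. [2021] combine one learner per pair of labels through a distribution over predictions. We use one learner per small set of labels.
- Learning a list and then learning within it appears in Brukhim et al. [2023] and Cohen et al. [2025].
- Our size recursion resembles that of Indyk [2001], our down-weighting step follows the filters of Diakonikolas et al. [2016], and our patching step follows Globus-Harris et al. [2022].

Section 2 defines the model and the node objective. Section 3 states the results, Section 4 gives the algorithms, and Section 5 concludes. All proofs are in the Supplement.

## 2 OBJECTIVE FUNCTION

Examples $(x,y)$ are drawn from a distribution $\mathcal P$, with $x\in\mathcal X$, $y\subseteq[K]$ and $|y|\le\bar r$. A predictor $F$ outputs a set of $r<K$ labels. Its error is one minus its Precision@$r$:
$$e_r(F)=\tfrac1r\,\mathbb E\,|F(x)\setminus y|.$$
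The expectation includes any randomness of $F$.

We are given a list $\mathcal H$ of $n$ tests $h:\mathcal X\to\{0,1\}$, closed under complement and containing the constants. Each test takes unit time. Coordinate thresholds on a grid are one example. Finite-precision linear classifiers with boundedly many nonzero weights are another.

**Definition 1 (Label tree).** A label tree $T$ is a binary tree with a test on each edge and pairwise disjoint, nonempty label sets at its leaves. An example starts at the root and follows every edge whose test it passes. At every internal node it visits, it must pass at least one of the two tests. The prediction $T(x)$ is the union of the leaves reached, and must have exactly $r$ labels.

The tree has *breadth* $b\in\{1,\dots,r\}$ if every leaf has at least $r/b$ labels. An example then reaches at most $b$ leaves. Every label tree has breadth $r$. Trees of breadth $1$ are single-path, and they are the trees of the ideal case of LdSM.

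Two further parameters describe $T$. We let $s$ be its number of distinct predictions, so $s\le K^b$. We let $D\ge1$ bound its *cost*, the largest number of tests it evaluates on one example. The cost is at most $2b$ times the depth. A *decision tree* means an ordinary single-path tree with one test per internal node and an arbitrary $r$-set at each leaf.

Call each label set a *class*. At a node holding weighted examples, let $w_c$ be the weight of class $c$, and put
$$S(w)=\sum_c\sqrt{w_c},\qquad S'(w)=S(w)-\max_c\sqrt{w_c}.$$
We use two impurities:
$$\Phi_0(w)=\#\{c:w_c>0\},\qquad \Phi_1(w)=\min\{S(w),\,2S'(w)\}.$$
A test $h$ divides $w$ into $w^L+w^R$. Fix $\delta\in(0,1/2]$ and let $p=1+\delta$. For either impurity, the objective to be minimized is
$$J(h)=\frac{\big(\Phi(w^L)^p+\Phi(w^R)^p\big)^{1/p}}{\Phi(w)}.\tag{1}$$
A test that keeps every class on one side lowers $J$ by dividing the classes evenly. A class that is cut is paid for in both children. The exponent $p$ sets how much cutting is tolerated in exchange for balance.

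## 3 THEORETICAL RESULTS

Throughout, let
$$\theta=\Big(\frac{\delta^2}{128D}\Big)^{1/\delta},\qquad \tau=\frac{\theta}{8D},\qquad\text{so that}\quad \frac1\tau=O_\delta\big(D^{1+1/\delta}\big).$$

### 3.1 General Properties of the Objective

**Lemma 1.** A label tree with $s$ predictions and cost $D$ is computed by a decision tree of depth at most $D$ whose $s$ leaves carry distinct predictions.

Call an example *clean* if $y=T(x)$, and *dirty* otherwise. The next two lemmas replace the weak hypothesis assumption. They hold for every weighting of the examples.

**Lemma 2.** If all examples at a node are clean and at least two classes are present, then for either impurity some test has $J\le1-2\tau$.

**Lemma 3.** Let $u_c$ be the dirty weight in class $c$. If $\Phi_1(w)>0$ and $\sum_c\sqrt{u_c}\le\tau\Phi_1(w)/4$, then some test has $J\le1-\tau$ for the impurity $\Phi_1$.

### 3.2 Bounds on the Multi-label Error

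#### 3.2.1 Ideal Case

**Theorem 1.** On a clean sample, Algorithm 1 in ideal mode returns a decision tree that fits the sample, has at most $s^{1+\delta}$ leaves, and has depth at most $\ln(s)/(2\tau)$. It does not need to know $s$ or $D$.

#### 3.2.2 Real Case: Arbitrary Noise

Write $\eta_i(x)=\Pr(i\in y\mid x)$. The second part of the next theorem uses the following form of Massart noise.

**Definition 2 (Gap).** $T$ has gap $\gamma>0$ if, almost surely, $\eta_i(x)\ge\eta_j(x)+\gamma$ for all $i\in T(x)$ and $j\notin T(x)$.

**Theorem 2.** For every distribution, integer $M\ge1$ and $\rho>0$, Algorithm 2 runs in time $(nK)^{O(M)}\mathrm{polylog}(1/\rho)$. With probability at least $1-\rho$ it returns a randomized predictor $G$ with the following properties. Let $T$ be any label tree, let $b$ be its breadth, and put $C=b2^{b-1}\bar r/r$.

(a) $e_r(G)\le b\,e_r(T)+(C+1)/M$.

(b) If $T$ has gap $\gamma$, then $e_r(G)\le e_r(T)+(C/\gamma+1)/M$.

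The predictor can be evaluated within the same time bound.

For $b=1$, part (a) is a polynomial-time approximation scheme for agnostic learning. It places no restriction on the size, depth or balance of $T$.

**Remark 1.** For $b=1$ each label may be allowed in up to $m$ leaves, at running time $(nK)^{O(mM)}$. Now let $r=\bar r=1$, and suppose no label has probability above $a/K$. In a decision tree with at most $aK$ leaves, the labels occupying more than $m$ leaves have total probability at most $a^2/m$. Pruning their leaves adds at most that much error. So for fixed $a$ and $\epsilon$, we compete in polynomial time with *all* decision trees having $aK$ leaves.

The predictor $G$ is slow. The next theorem returns a shallow tree instead. Let $\nu=\Pr(y\ne T(x))$. If every example has $r$ labels, then $\nu\le r\,e_r(T)$.

**Theorem 3.** Given $s$, $D$ and $\epsilon\in(0,1)$, Algorithm 1 in robust mode uses samples and time polynomial in $n$, $K$, $1/\tau$ and $s/\epsilon$. It returns a decision tree $\hat T$ with at most
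$$1+\tau^{-1}(s/\epsilon)^{\frac{1+\delta}{1-\delta}}\ \text{ leaves and depth at most }\ 1+2\tau^{-1}\ln(s/\epsilon).$$
With probability at least $9/10$,
$$e_r(\hat T)\le\Pr(\hat T(x)\ne y)\le O(\nu/\tau^2)+2\epsilon.$$

#### 3.2.3 Real Case: Reaching the Bayes Risk

A tree with positive gap minimizes $e_r$ among all predictors. Its own error may still be close to $1$, and the noise may depend on $x$ in any way that respects the gap. Our main theorem shows that in this setting accuracy and speed need not be traded.

**Theorem 4.** Suppose some label tree $T$ has gap $\gamma$. Given $\gamma$ and $\epsilon$, Algorithm 3 runs in time
$$(nK)^{O(r2^r\bar r/\gamma^2)}\,\epsilon^{-O(1)}.$$
With probability at least $9/10$ it returns a decision tree $\hat T$ such that

- $\Pr(\hat T(x)\ne T(x))\le\epsilon$, so $e_r(\hat T)$ is within $\epsilon$ of the Bayes risk;
- $\hat T$ has at most $s^{1+\delta}$ leaves;
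- $\hat T$ has depth $O_\delta(D^{1+1/\delta}\log s)$.

Neither the size nor the depth depends on $\epsilon$ or $\gamma$.

### 3.3 Limits

**Proposition 1.** Let $r=b=1$, and let the tests be Boolean literals. Conjunctions are agnostically learnable in polynomial time on every distribution if error $\min_Te_1(T)+\epsilon$ can be reached in either of two ways:

(i) in time $\mathrm{poly}(n,K,1/\epsilon)$ with $\bar r=1$;

(ii) in time $\mathrm{poly}(n,K,1/\epsilon)$ for some class of instances containing all those with $\bar r\le K-1$.

Moreover, the reduction for (ii) preserves $\epsilon$. So with $\bar r$ unbounded, even a polynomial-time algorithm for each fixed $\epsilon$ would give one for conjunctions.

Agnostic learning of conjunctions in polynomial time implies PAC learning of DNF formulas [Kearns et al., 1994], a long-standing open problem.

The next result assumes randomized Gap-ETH. This hypothesis says that, for some constant $c>0$, no randomized algorithm running in time $2^{cm}$ distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which at most $(1-c)m$ clauses can be satisfied.

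**Theorem 5.** Assume randomized Gap-ETH. Let $r=\bar r=1$, and let the tests be Boolean literals. Fix $0<\beta<1/4$ and $a\ge1$. No $\mathrm{poly}(n,K)$-time learner can guarantee, with probability $2/3$, a decision tree with at most $K^a$ leaves and error at most $D^\beta e_1(T)+1/4$ for every label tree $T$ of cost $D$. This holds even if $D$ is given and $D\le(\log_2K)^{O_\beta(1)}$.

## 4 ALGORITHM

To *estimate* a mean is to average over fresh examples from the stream. By Hoeffding's inequality and a union bound, polynomially many examples make all estimates below accurate to their stated tolerances. The proofs assume this event.

**Algorithm 1: BuildTree**

*Ideal mode.* If one class is present at a node, make the node a leaf predicting that class. Otherwise split by a minimizer of $J$ with impurity $\Phi_0$. Abort if the minimum is at least $1$.

*Robust mode.* Give each of the $N$ examples weight $1/N$. Keep the $s$ most frequent classes of size $r$, and discard all other examples. Put $\phi=\sqrt s\,(\epsilon/s)^{1/(1-\delta)}$ and use impurity $\Phi_1$. At each node do the following.

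1. If $\Phi_1(w)\le\phi$, make the node a leaf predicting its heaviest class.
2. Otherwise, if some test has $J\le1-\tau$, split by it and process both children.
3. Otherwise *filter*. Let $c_0$ be a heaviest class and $w_{\min}$ the least positive class weight. In every other class $c$ present, multiply all example weights by $1-\sqrt{w_{\min}/w_c}$. Return to step 1.

Algorithm 2 runs a small competition for each nonempty $I\subseteq[K]$ with $|I|\le M+1$. A *selector* for $I$ is a binary tree with at most $M+1$ leaves, a test on each edge, and a mark from $I$ on each leaf. On input $x$, one unit of flow enters the root. At each node it is shared equally among the edges whose tests pass, and it is lost if neither passes. Let $f(x,i)$ be the flow that selector $f$ delivers to leaves marked $i$. Then $\sum_{i\in I}f(x,i)\le1$. Each $I$ has at most $Q=(4K)^{M+1}n^{2M}$ selectors.

A *list* is a nonempty set of at most $M$ labels. The following lemma gives a random list that no outside label can often beat.

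**Lemma 4.** For each $I$ as above, let $q_I:I\to[0,1]$ satisfy $\sum_{i\in I}q_I(i)\le1$. There is a distribution $\mu$ on lists such that, for every label $i$,
$$\sum_{B\not\ni i}\mu(B)\,q_{B\cup\{i\}}(i)\le\frac1{M+1}.\tag{2}$$

**Algorithm 2: LearnWithLists**

Put $\zeta=1/(4M(M+1)K^{M+1})$ and $R=\lceil\zeta^{-2}\ln Q\rceil$. Every selector starts with weight $1$.

1. For $t=1,\dots,R$:
   - Let $\lambda_I^t$ be the normalized weights on the selectors for $I$.
   - For any $x$, let $\mu_x^t$ be a fixed solution of the linear program (2) with $q_I(i)=\sum_f\lambda_I^t(f)f(x,i)$.
   - For each $I$ and each selector $f$ for $I$, obtain an estimate $\hat g_I^t(f)\in[0,1]$, with tolerance $\zeta$, of
   $$g_I^t(f)=\frac1{\bar r}\;\mathbb E_{(x,y),\,B\sim\mu_x^t}\sum_{i\in y\setminus B:\ B\cup\{i\}=I}f(x,i).$$
   - Multiply the weight of $f$ by $1+\zeta\hat g_I^t(f)$.
2. Define the random list $B(x)$ by choosing $t$ uniformly and sampling from $\mu_x^t$.
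3. For each list $B$, tuple $\mathbf h\in\mathcal H^{2M}$, pattern $z\in\{0,1\}^{2M}$ and label $i$, estimate $\Pr(B(x)=B,\ \mathbf h(x)=z,\ i\in y)$ with tolerance $1/(2M(4K)^M)$.
4. For each $B$, choose a tuple $\mathbf h_B$ and $r$-sets $Y_{B,z}$ that maximize the sum of these estimates over all $z$ and $i\in Y_{B,z}$.
5. Return the predictor $G$ that draws $B=B(x)$ and outputs $Y_{B,\mathbf h_B(x)}$.

Algorithm 3 runs Algorithm 2 with a *constant* $M$ on small regions where the current predictor is wrong. This removes the noise, after which Theorem 1 applies.

**Algorithm 3: DenoiseAndBuild**

Put
$$M=\Big\lceil\frac{2r}{\gamma}\Big(\frac{2^{r-1}\bar r}{\gamma}+1\Big)\Big\rceil,\qquad N=\Big\lceil\frac{K^{2r}\ln(4nK^r)+5}{\epsilon}\Big\rceil,\qquad\omega=\frac1{100NnK^r}.$$
Start from any constant predictor $F$.

1. For each $r$-set $Y$ and test $h$, estimate the probability of the event $Z=\{F(x)=Y,\ h(x)=1\}$ with tolerance $\omega/4$.
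2. For each pair whose estimate is at least $3\omega/4$, run Algorithm 2 on $\mathcal P$ conditioned on $Z$, obtaining $G$. Let $F'$ compute $F(x)$ and replace it by $G(x)$ when $Z$ occurs. Estimate $e_r(F)-e_r(F')$ with tolerance $\omega\gamma/(8r)$.
3. If some estimate in step 2 is at least $3\omega\gamma/(8r)$, replace $F$ by that $F'$ and return to step 1.
4. Draw $N$ fresh points, label them by $F$, and run Algorithm 1 in ideal mode.

**Computational complexity.** Algorithm 1 needs one pass per node to find the weight of each class on each side of each test. Filtering only rescales this table and deletes a class each time. We count arithmetic operations, including square roots, at unit cost.

In Algorithm 2, the numbers of sets, selectors and rounds are $(nK)^{O(M)}$, as are the inverse tolerances. Its linear programs have $K^{O(M)}$ variables and rational coefficients of polynomial length. Step 4 enumerates the tuples and takes the $r$ largest estimates for each pattern.

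In Algorithm 3, conditioning is done by rejection sampling on events of probability at least $\omega/2$. The patches are applied one after another, so the time to evaluate $F$ is linear in their number.

## 5 CONCLUSIONS

For label trees, the weak hypothesis assumption can be replaced by a comparison with the best tree. Under a gap condition this yields Bayes accuracy with a small, shallow tree on every feature distribution. Under arbitrary noise, near-optimal accuracy is still attainable in polynomial time, but under Gap-ETH not by a small decision tree.

The results have three limitations.

- The exponents are too large for practice, and the running time is polynomial in $|\mathcal H|$. Dense linear classifiers are therefore not handled efficiently.
- For multi-way targets the size bound is in terms of $s$, which can be as large as $K^b$.
- Theorem 5 concerns single-path outputs. We do not know whether multi-way routing permits a constant approximation ratio with polynomial size and polylogarithmic prediction time.

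## References

- S. Bandyapadhyay, F. Fomin, P. Golovach, W. Lochet, N. Purohit, K. Simonov. How to find a good explanation for clustering? arXiv:2112.06580, 2021.
- S. Bengio, J. Weston, D. Grangier. Label embedding trees for large multi-class tasks. NIPS, 2010.
- A. Beygelzimer, J. Langford, P. Ravikumar. Error-correcting tournaments. ALT, 2009.
- G. Blanc, J. Lange, L.-Y. Tan. Provable guarantees for decision tree induction: the agnostic setting. ICML, 2020.
- N. Brukhim, A. Daniely, Y. Mansour, S. Moran. Multiclass boosting: simple and intuitive weak learning criteria. NeurIPS, 2023.
- Y. Cheng, Z. Jiang, K. Munagala, K. Wang. Group fairness in committee selection. ACM Transactions on Economics and Computation, 2020.
- A. Choromanska, J. Langford. Logarithmic time online multiclass prediction. NIPS, 2015.
- A. Cohen, L. Erez, S. Hanneke, T. Koren, Y. Mansour, S. Moran, Q. Zhang. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. arXiv:2511.12659, 2025.
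- H. Daumé III, N. Karampatziakis, J. Langford, P. Mineiro. Logarithmic time one-against-some. ICML, 2017.
- I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS, 2016.
- I. Dinur, P. Manurangsi. ETH-hardness of approximating 2-CSPs and Directed Steiner Network. arXiv:1805.03867, 2018.
- A. Ehrenfeucht, D. Haussler. Learning decision trees from random examples. Information and Computation, 1989.
- I. Globus-Harris, M. Kearns, A. Roth. An algorithmic framework for bias bounties. FAccT, 2022.
- G. Guruganesh, A. Liu, J. Schneider, J. Wang. Margin-independent online multiclass learning via convex geometry. NeurIPS, 2021.
- P. Indyk. On approximate nearest neighbors under $\ell_\infty$ norm. JCSS, 2001.
- M. Kearns, Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. JCSS, 1999.
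- M. Kearns, R. Schapire, L. Sellie. Toward efficient agnostic learning. Machine Learning, 1994.
- S. Khanna, A. Padaki, E. Waingarten. Learning partition trees for nearest neighbor search. arXiv:2607.09909, 2026.
- M. Majzoubi, A. Choromanska. LdSM: Logarithm-depth streaming multi-label decision trees. AISTATS, 2020.
- M. Wydmuch, K. Jasinska, M. Kuznetsov, R. Busa-Fekete, K. Dembczyński. A no-regret generalization of hierarchical softmax to extreme multi-label classification. NeurIPS, 2018.

# Supplementary Material

## 6 ADDITIONAL THEORETICAL RESULTS

**Lemma 5.** Let $a_1,\dots,a_d\in[0,1/2]$ with $d\le D$, and put $A_j=a_1+\dots+a_j$. If $A_d\ge1/2$, then some $j$ satisfies $a_j\ge A_j^p+4\tau$.

Let $I$ be a label set that meets some leaf of $T$. The *pruned tree* $T|_I$ retains the leaves that meet $I$. It retains an internal node, with the tests on its two outgoing edges, exactly when both of its subtrees contain a retained leaf. All other nodes and tests are dropped. So $T|_I$ has at most $|I|$ leaves and fewer than $2|I|$ tests.

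**Lemma 6.** Let $T$ have breadth $b$.

(a) If $x$ reaches a retained leaf in $T$, then that leaf receives flow at least $2^{1-b}$ in $T|_I$.

(b) If every leaf that $x$ reaches in $T$ is retained, then $x$ reaches exactly those leaves in $T|_I$.

Call a leaf $\Lambda$ of $T$ *missed* if $x$ reaches it and $\Lambda\cap B(x)=\emptyset$.

**Lemma 7.** The random list of Algorithm 2 satisfies, for every label tree of breadth $b$,
$$\mathbb E\sum_{\Lambda\text{ missed}}|\Lambda\cap y|\le\frac{2^{b-1}\bar r}{M}.$$

## 7 THEORETICAL PROOFS

**Proof of Lemma 1.** Evaluate $T$ depth-first. This defines a decision tree of depth at most $D$. Delete its branches that no $x\in\mathcal X$ follows.

The leaves of $T$ are disjoint and nonempty, so $T(x)$ determines the set of leaves reached. An example never stops at an internal node. Hence a test at a visited node passes exactly when some leaf below that edge is reached. So $T(x)$ determines every test outcome in the evaluation, and each prediction occurs at just one leaf of the decision tree. ∎

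**Proof of Lemma 5.** Suppose $a_j<A_j^p+4\tau$ for all $j$. Note that $\theta\le1/4$ and $4\tau=\theta/(2D)$. Let $k$ be the first index with $A_k>\theta$. Then $A_k\le3/4$.

By concavity, $1-(3/4)^\delta\ge\delta/4$. Therefore
$$\frac\delta4A_k\le A_k-A_k^p<A_{k-1}+4\tau\le2\theta,$$
so $A_k<8\theta/\delta$. Summing the supposed inequalities over $j\le k$ gives
$$\theta<A_k<D\Big(\frac{8\theta}\delta\Big)^p+\frac\theta2\le\frac{64D\theta^\delta}{\delta^2}\,\theta+\frac\theta2=\theta,$$
a contradiction. ∎

**Proof of Lemma 2.** Use the decision tree of Lemma 1. Every class present is one of its leaves, and all examples of that class reach that leaf. Define a probability vector $\pi$ on the classes present, in three cases.

1. For $\Phi_0$, let $\pi$ be uniform.
2. For $\Phi_1$ with $\Phi_1=S$, let $\pi_c=\sqrt{w_c}/S$.
3. For $\Phi_1$ with $\Phi_1=2S'<S$, let $c_0$ be the heaviest class. Put $\pi_{c_0}=1/2$, and $\pi_c=\sqrt{w_c}/(2S')$ for $c\ne c_0$.

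In each case $\max_c\pi_c\le1/2$. Walk from the root to a leaf, always entering a child of larger $\pi$-mass. In case 3, break ties toward $c_0$, so that the walk ends at $c_0$.

Let $a_j$ be the mass of the subtree not entered at step $j$. These numbers satisfy the hypotheses of Lemma 5. Let $j$ be the index it provides, and let $h$ be the test at step $j$.

Apply $h$ to all examples at our node. Call the outcome taken by the walk *main*, and the other outcome *side*. Examples whose leaf lies in the $j$-th abandoned subtree have the side outcome. Examples whose leaf lies in the subtree entered at step $j$ have the main outcome. Only classes from earlier abandoned subtrees can have both.

The side child thus contains only classes from the first $j$ abandoned subtrees, and in case 3 it does not contain $c_0$. Using $\Phi_1\le S$ in cases 2 and 3, its impurity is at most $A_j\Phi(w)$.

The main child contains no class from the $j$-th abandoned subtree. In cases 1 and 2 its impurity is at most $(1-a_j)\Phi(w)$. In case 3, use $S'(v)=\min_{c'}\sum_{c\ne c'}\sqrt{v_c}$ and take $c'=c_0$. This bounds its impurity by $2(\tfrac12-a_j)\Phi(w)\le(1-a_j)\Phi(w)$.

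Hence $J(h)^p\le A_j^p+1-a_j\le1-4\tau$. Since $p\le2$, we get $J(h)\le1-2\tau$. ∎

**Proof of Lemma 3.** Write $w=v+u$, where $v$ is the clean weight, and put $E=\sum_c\sqrt{u_c}$. Both $S$ and $S'$ are monotone, and adding $u$ raises each by at most $E$. So
$$\Phi_1(v)\le\Phi_1(w)\le\Phi_1(v)+2E.$$
The same holds in each child of any split.

In particular $\Phi_1(v)>0$, so $v$ has at least two classes. Take the test that Lemma 2 gives for $v$. By the triangle inequality for the $p$-norm,
$$\big(\Phi_1(w^L)^p+\Phi_1(w^R)^p\big)^{1/p}\le(1-2\tau)\Phi_1(v)+4E\le(1-\tau)\Phi_1(w).\qquad∎$$

**Proof of Theorem 1.** By Lemma 2 every split has $J\le1-2\tau$. Both children are nonempty, since otherwise $J=1$.

The sum of $\Phi_0^p$ over the current leaves starts at no more than $s^p$ and never increases. Each final leaf contributes $1$, which gives the size bound. A node at depth $t$ has $1\le\Phi_0\le s(1-2\tau)^t$, which gives the depth bound. ∎

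**Proof of Lemma 4.** By the minimax theorem, it suffices to treat a label $i$ drawn from an arbitrary known distribution $\pi$.

Draw $i_0,\dots,i_M$ independently from $\pi$, and let $I$ be the set of values drawn. Put $X_a=q_I(i_a)$ if the value $i_a$ occurs exactly once, and $X_a=0$ otherwise. The $X_a$ are identically distributed and sum to at most $1$. So $\mathbb EX_0\le1/(M+1)$.

For $B=\{i_1,\dots,i_M\}$ and $i=i_0$, the variable $X_0$ equals $\mathbf 1[i\notin B]\,q_{B\cup\{i\}}(i)$, as required. ∎

**Proof of Lemma 6.** (a) The example passes every retained test on the path to the leaf. The flow is halved only at nodes of this path where the other test also passes. The example visits each such node in $T$, and from it reaches a further leaf in the other subtree. These further leaves are distinct, so there are at most $b-1$ halvings.

(b) A leaf reached in $T$ is reached in $T|_I$, because pruning only removes tests from its path.

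Conversely, let $\Lambda$ be a retained leaf that $x$ does not reach in $T$. Let $v$ be the last node on its path that $x$ visits. The test at $v$ toward $\Lambda$ fails. So $x$ enters the other child and reaches a leaf there, and that leaf is retained by hypothesis. Therefore $v$ and the failing test are retained, and $x$ does not reach $\Lambda$ in $T|_I$. ∎

**Proof of Lemma 7.** We compare two bounds on the rewards $g_I^t$.

First, (2) holds for every $x$ and every $i\in y$. Since $|y|\le\bar r$, each round satisfies
$$\sum_I\langle\lambda_I^t,g_I^t\rangle\le\frac1{M+1}.\tag{3}$$

Second, fix $I$ and a selector $f$ for $I$. Its final weight is at most the final total weight, so
$$\sum_t\ln\big(1+\zeta\hat g_I^t(f)\big)\le\ln Q+\zeta\sum_t\langle\lambda_I^t,\hat g_I^t\rangle.$$
Now use $\ln(1+u)\ge u-u^2$ for $u\ge0$, the choice of $R$, and $|\hat g-g|\le\zeta$. This gives
$$\frac1R\sum_tg_I^t(f)\le\frac1R\sum_t\langle\lambda_I^t,g_I^t\rangle+4\zeta.\tag{4}$$

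Let $f_I$ be the selector $T|_I$, with each leaf marked by one of its labels in $I$. If $I$ meets no leaf, let $f_I$ be arbitrary. There are at most $K^{M+1}$ sets $I$. Summing (4) over them and applying (3) yields
$$\frac1R\sum_t\sum_Ig_I^t(f_I)\le\frac1{M+1}+4\zeta K^{M+1}=\frac1M.$$
The left side equals
$$\frac1{\bar r}\,\mathbb E\sum_{i\in y\setminus B(x)}f_{B(x)\cup\{i\}}(x,i).$$

Suppose $\Lambda$ is missed and $i\in\Lambda\cap y$. Then $i\notin B(x)$, and $i$ is the only label of $B(x)\cup\{i\}$ in $\Lambda$. So $\Lambda$ is marked $i$, and by Lemma 6(a) the corresponding term is at least $2^{1-b}$. The claim follows. ∎

**Proof of Theorem 2.** Consider the rules available in step 4. The precision of each is $1/r$ times a sum of at most $r(4K)^M$ of the estimated probabilities. It is therefore estimated within $1/(2M)$. So the error of $G$ is within $1/M$ of that of the best such rule.

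One available rule is the following. On list $B$, it evaluates the tests of $T|_B$ and outputs the union of the leaves reached, provided this union has $r$ labels. Otherwise it outputs a fixed $r$-set.

Let $U$ be the event that some leaf is missed, and put $\ell=|T(x)\setminus y|/r$. By Lemma 6(b), this rule outputs $T(x)$ outside $U$. Hence
$$e_r(G)\le\mathbb E[\ell\,\mathbf 1_{U^c}]+\Pr(U)+\frac1M.\tag{5}$$

(a) On $U$, take a missed leaf $\Lambda$. Since $|\Lambda|\ge r/b$ and $\Lambda\subseteq T(x)$,
$$1\le\frac br\big(|\Lambda\setminus y|+|\Lambda\cap y|\big)\le b\ell+\frac br|\Lambda\cap y|.$$
Lemma 7 then gives $\Pr(U)\le b\,\mathbb E[\ell\,\mathbf 1_U]+C/M$. Substitute this into (5).

(b) The gap implies $\eta_i(x)\ge\gamma$ for all $i\in T(x)$. Given $x$, the list $B(x)$ is independent of $y$. So, given $x$ and $B(x)$, each missed leaf has $\mathbb E|\Lambda\cap y|\ge\gamma r/b$. Lemma 7 gives $\Pr(U)\le C/(\gamma M)$. Substitute this into (5).

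The running time was established in Section 4. For Remark 1, the tree $T|_I$ has at most $m|I|$ leaves. Use selectors with $m(M+1)$ leaves and tuples of $2mM$ tests. The proofs are otherwise unchanged. ∎

**Proof of Theorem 3.** Write $\Phi=\Phi_1$, and let $\hat\nu$ be the dirty fraction of the sample. Clean examples belong to at most $s$ classes, each of size $r$. So the initial step discards weight at most $\hat\nu$. After it, the root has $\Phi\le\sqrt s$ by Cauchy–Schwarz.

*Size and depth.* Filtering does not increase $\Phi$. Each split lowers the sum of $\Phi^p$ over the current leaves by at least $\tau\phi^p$. The number of splits is therefore at most
$$\frac{s^{p/2}}{\tau\phi^p}=\tau^{-1}(s/\epsilon)^{p/(1-\delta)}.$$
Along any path, each split multiplies $\Phi$ by at most $1-\tau$. Since $\sqrt s/\phi\le(s/\epsilon)^2$, the depth bound follows.

*Weight misclassified at the leaves.* At a leaf, the weight outside the heaviest class is at most $S'^2\le\Phi^2\le\phi^{2-p}\Phi^p$. The sum over all leaves is at most $\phi^{2-p}s^{p/2}=\epsilon$.

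*Weight removed by filtering.* Expanding the squares shows that a filter step lowers both $S^2$ and $S'^2$ by at least the weight it removes. The same is then true of $\Phi^2$. Since $p\le2$, a split satisfies $\Phi(w^L)^2+\Phi(w^R)^2\le\Phi(w)^2$. This gives the following fact.

> $(*)$ From any moment on, the total weight removed at a node and its descendants is at most the current value of $\Phi^2$ at that node.

Put $\kappa=\tau^2/64$. We claim that at every filter step at least one of the following holds:

(i) the dirty weight at the node is at least $\kappa\Phi^2$;

(ii) at least a $\kappa$ fraction of the removed weight is dirty.

The step removes total weight $\sqrt{w_{\min}}\,S'$. Of this, $\sqrt{w_{\min}}\sum_{c\ne c_0}u_c/\sqrt{w_c}$ is dirty. If both alternatives fail, then $\sqrt{u_{c_0}}\le\sqrt\kappa\,\Phi$, and by Cauchy–Schwarz
$$\sum_{c\ne c_0}\sqrt{u_c}\le\Big(S'\sum_{c\ne c_0}\frac{u_c}{\sqrt{w_c}}\Big)^{1/2}\le\sqrt\kappa\,S'\le\sqrt\kappa\,\Phi.$$
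So $\sum_c\sqrt{u_c}\le2\sqrt\kappa\,\Phi=\tau\Phi/4$. By Lemma 3 the algorithm would have split, which proves the claim.

Call a step *terminal* if it has type (i) and no earlier step at the same node or an ancestor has type (i). By $(*)$, the weight removed in a terminal step and afterwards in its subtree is at most $1/\kappa$ times the dirty weight then present. Every other filter step has type (ii), and removes at most $1/\kappa$ times the dirty weight that it deletes.

These portions of dirty weight are disjoint. So filtering removes at most $\hat\nu/\kappa$ in total.

*Generalization.* All the weight of a misclassified example is discarded initially, removed by filtering, or misclassified at its leaf. So $\hat T(x)\ne y$ on at most a fraction $65\hat\nu/\tau^2+\epsilon$ of the sample.

Let $L$ be the bound on the number of leaves. There are at most $(4nK^r)^L$ decision trees of that size. Take
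$$N=\lceil8(L\ln(4nK^r)+5)/\epsilon\rceil.$$
Apply the multiplicative Chernoff bound and a union bound. With probability at least $0.99$, every such tree that disagrees with $y$ with probability at least $\epsilon$ has empirical disagreement at least half its true value. By Markov's inequality, $\hat\nu\le20\nu$ with probability at least $0.95$. The theorem follows. ∎

**Proof of Theorem 4.** We first show that the loop stops quickly, and then that it stops only when $F$ is close to $T$.

Each accepted patch lowers $e_r(F)$ by at least $\omega\gamma/(4r)$. So there are at most $4r/(\omega\gamma)$ patches. The numbers of estimates and of calls to Algorithm 2 are polynomial in $1/\omega$ and $1/\gamma$. We choose confidence parameters so that they all succeed with probability at least $0.98$. This also gives the stated running time.

Fix an $r$-set $Y$. If $Y$ is a prediction of $T$, then by Lemma 1 the set $\{x:T(x)=Y\}$ is the region of a single leaf, and hence an intersection of tests. Otherwise this set is empty. In both cases there is a subset $\mathcal H_Y\subseteq\mathcal H$ with
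$$\{x:T(x)\ne Y\}=\bigcup_{h\in\mathcal H_Y}\{x:h(x)=1\}.$$

Suppose $\Pr(F(x)\ne T(x))>nK^r\omega$. Then some $Y$ and some $h\in\mathcal H_Y$ define an event $Z=\{F(x)=Y,\ h(x)=1\}$ of probability more than $\omega$. Step 2 therefore processes this pair.

The event $Z$ depends only on $x$ and on the independent randomness of $F$. So conditioning on it leaves the law of $y$ given $x$ unchanged, and $T$ still has gap $\gamma$. Let $e_r^Z$ denote error under this conditioning.

Since $T(x)\ne Y$ throughout $Z$, the gap gives
$$e_r^Z(Y)\ge e_r^Z(T)+\gamma/r.$$
Theorem 2(b), with $b=r$ and our choice of $M$, gives
$$e_r^Z(G)\le e_r^Z(T)+\gamma/(2r).$$
Hence $e_r(F)-e_r(F')\ge\omega\gamma/(2r)$, and step 3 accepts a patch.

When the loop ends we therefore have $\Pr(F(x)\ne T(x))\le nK^r\omega=1/(100N)$. With probability at least $0.99$, all $N$ points in step 4 receive the label set $T(x)$. Theorem 1 then gives a tree of the stated size and depth that agrees with $T$ on these points.

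Its size is at most $L=K^{2r}$, and there are at most $(4nK^r)^L$ such trees. The probability that one of them fits the sample while differing from $T$ with probability more than $\epsilon$ is at most $(4nK^r)^Le^{-\epsilon N}\le e^{-5}$. ∎

**Proof of Proposition 1.** Take binary examples $(x,z)$ with $x\in\{0,1\}^d$ and $z\in\{0,1\}$. Use one label for each of the $2d$ literals, and one extra label $\star$.

A conjunction corresponds to a label tree. The tree tests the literals in order and outputs the first one violated, or $\star$ if none is. Conversely, any predictor $F$ gives the binary classifier $\mathbf 1[F(x)=\star]$.

(i) If $z=0$, let $y$ consist of one uniformly random literal. If $z=1$, let $y=\{\star\}$ with probability $1/(2d)$, and $y=\emptyset$ otherwise. The precision of any $F$ is then exactly $1/(2d)$ times the accuracy of its binary classifier. Run the learner with accuracy $\epsilon/(2d)$.

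(ii) Let $y$ be the set of all literals if $z=0$, and $\{\star\}$ if $z=1$. Precision now equals binary accuracy. ∎

**Proof of Theorem 5.** A 2-CSP here has $k$ variables over an alphabet $\Sigma$, with one constraint for each of the $\ell=\binom k2$ pairs of variables. Its *value* is the largest fraction of constraints satisfied by one assignment.

We use Theorem 2 of Dinur and Manurangsi [2018]. Under Gap-ETH, for every function $g$, no algorithm running in time $g(k)(k|\Sigma|)^{O(1)}$ distinguishes value $1$ from value below $2^{(\log k)^{3/4}}/k$. Their reduction transfers this to randomized algorithms under the randomized hypothesis.

Put $\alpha=(1/2-2\beta)/3$. Instances with bounded $k$ are solved by enumeration. So we may take $k$ large and assume that, in the second case, the value is below $k^{\alpha-1}$.

*The distribution.* Put $t=\lceil k^\alpha\rceil$ and $\xi=1/\lceil8k^{1+2\beta}\rceil$. The label is a uniformly random pair $(e^*,\sigma)$, where $e^*$ is a constraint and $\sigma\in\{0,1\}^t$. So $K=\ell2^t$. Set $D=k^2$, and note that $D\le(\log_2K)^{2/\alpha}$.

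For each variable $u$ and value $v\in\Sigma$, draw an independent bit $z_{u,v}$ with mean $\xi$. The features are the bits of $\sigma$, together with
$$x_{e,v,v'}=\mathbf 1[e=e^*]\ \vee\ z_{u,v}\ \vee\ z_{u',v'}$$
for each constraint $e=\{u,u'\}$ and each pair $(v,v')$ satisfying it.

*Value 1.* Fix a satisfying assignment. Read its feature for each constraint in turn until one equals $1$, taking the last constraint by default, and then read $\sigma$. This is a label tree of cost at most $2(\ell+t)\le D$.

It errs only if one of the $k$ noise bits of the assignment equals $1$. Its error is thus at most $k\xi\le1/(8D^\beta)$. The learner must return a tree with at most $K^a$ leaves and error at most $3/8$.

*Value below $k^{\alpha-1}$.* Say that a set $W$ of variable–value pairs *covers* a constraint if it contains two pairs that together satisfy it. Put $\Gamma=k^{1/2-\alpha}$. We use the standard observation that covering $\ell/8$ constraints requires $|W|\ge\Gamma k$.

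To see this, suppose $|W|<\Gamma k$. Fewer than $k/32$ variables have more than $32\Gamma$ values in $W$, and these variables touch at most $\ell/16$ constraints. Assign every other variable a random one of its values in $W$, if it has any. In expectation this satisfies at least a fraction $1/(16(32\Gamma)^2)=2^{-14}k^{2\alpha-1}$ of all constraints. For large $k$ this exceeds $k^{\alpha-1}$, a contradiction.

Now fix any decision tree with at most $K^a$ leaves. Let $x^0$ be the feature vector with the terms $\mathbf 1[e=e^*]$ omitted, so that $x^0$ is independent of $e^*$. For a leaf $\lambda$, let $E_\lambda$ be the set of constraints $e$ for which some feature $x_{e,v,v'}$ is read as $0$ on the path to $\lambda$.

If $|E_\lambda|\ge\ell/8$, then reaching $\lambda$ forces at least $\Gamma k$ noise bits to be $0$. So $x^0$ reaches some leaf of this kind with probability at most
$$K^ae^{-\xi\Gamma k}\le\exp\big(O(k^\alpha)-k^{2\alpha}/9\big)=o(1).$$

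Suppose instead that $x^0$ reaches a leaf $\lambda$ with $|E_\lambda|<\ell/8$. Then $e^*\in E_\lambda$ with probability at most $1/8$. If $e^*\notin E_\lambda$, the true input $x$ reaches $\lambda$ as well. The label at $\lambda$ names $e^*$ with probability $1/\ell$. So the accuracy of the tree is at most $1/8+1/\ell+o(1)\le1/4$.

*The reduction.* Run the learner within its time bound, check the size of its output, and estimate the error of that output by sampling. This separates error at most $3/8$ from error at least $3/4$, and so distinguishes the two cases. The total time is $2^{O(t)}(k|\Sigma|)^{O(1)}$, contradicting the theorem of Dinur and Manurangsi. ∎
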